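# Bayesian inversion for tensor powers: superactivation and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical channel has a Bayesian inverse for every prior. A quantum channel may have one, in the sense of Parzygnat and Russo, for no prior at all. We ask for which $n$ the $n$-th tensor power of a channel has a Bayesian inverse for some, possibly correlated, prior. The set of such $n$ is closed under addition, and we prove that there is no other restriction. Every additively closed set of positive integers occurs, already for entanglement-breaking channels with output dimension $216$. Whether the set is empty is undecidable. Both results follow from a rigidity theorem for separable projections, which forces a prior to arrange the copies of the channel into a periodic tiling. Non-faithful states are essential here: we also prove that a tensor product has a Bayesian inverse for some faithful prior if and only if each factor does.

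## 1 Introduction and outline

Bayesian inference starts from a likelihood and a prior. Classically, the two can be chosen independently. The non-commutative Bayes' theorem of Parzygnat and Russo [11] shows that a quantum likelihood restricts the priors that can be used with it. In each family of examples in [11, Section 4], at least one prior survives. In general, none need survive. This suggests a question: *if Bayesian inference is impossible for one use of a channel, can it become possible for several uses with a correlated prior?*

We give the definitions first so that the answer can be stated.

**Definition 1.1.** Let $F:M_d\rightsquigarrow M_m$ be a completely positive unital (CPU) map of matrix algebras, let $\omega$ be a state on $M_m$, and set $\xi:=\omega\circ F$. Following [11], a ***Bayesian inverse*** of $(F,\omega)$ is a CPU map $G:M_m\rightsquigarrow M_d$ such that
$$\xi\big(G(A)B\big)=\omega\big(AF(B)\big)\qquad\forall\,A\in M_m,\ B\in M_d.\tag{1.2}$$
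If one exists, we call $\omega$ an ***admissible prior*** for $F$. Set
$$\mathcal S(F):=\{n\ge1\;:\;F^{\otimes n}\text{ has an admissible prior}\}.$$

A tensor product of Bayesian inverses is a Bayesian inverse, so $\mathcal S(F)$ is closed under addition. Our main result, Theorem 5.6, associates to each finite set of Wang tiles a CPU map $F:M_{216}\rightsquigarrow M_m$. It has the property that $n\in\mathcal S(F)$ exactly when the tiles tile a disjoint union of tori of total area $n$. This has two consequences.

* Every additively closed set of positive integers equals $\mathcal S(F)$ for some $F$ (Corollary 5.7). For example, Bayesian inference can be possible on every even number of copies and on no odd number.
* No algorithm decides whether $\mathcal S(F)$ is empty, and no computable function of the dimension bounds its least element (Corollary 5.8).

These effects need no entanglement. The channels are entanglement breaking, and the priors are diagonal in a product basis. They do need states without full support, which are the main concern of [11]. Indeed, Theorem 6.3 shows that if $F_1\otimes F_2$ has a faithful admissible prior, entangled or not, then so do $F_1$ and $F_2$. For faithful priors, the many-copy question is therefore a one-copy question, and it is decidable.

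Earlier existence theorems treat a given pair $(F,\omega)$. The faithful case goes back to Accardi and Cecchini [1]; see [10] for a recent treatment. The non-faithful case is treated in [11] and [6]. For a symmetrized variant of (1.2), priors for particular qubit channels are studied in [15, 16]. We have not found the many-copy question in the literature.

Analogous questions are familiar for capacities, where one has superactivation [13], unbounded numbers of required copies [4], and recent work on uncomputability [19]. The decidability of problems about tensor powers is discussed in [18]. The undecidability result closest to ours is that of van der Eyden, Netzer, and De las Cuevas [5], in which tensor powers of a linear map are applied to a *prescribed* ring of entangled pairs. Here the state is arbitrary, so the Bayes condition itself must force the geometry. Theorem 6.3 is related to the splitting of multiplicative domains of unital channels [9] and to the study of symmetries of Kronecker products [3], although we use neither result.

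Section 2 recalls what we need about Bayesian inverses. Section 3 introduces channels for which admissibility becomes a question about projections, and gives a small example of activation. Section 4 proves the rigidity theorem. Section 5 contains the main theorem and its consequences. Section 6 treats faithful priors. Appendix A constructs the finite sets of qubit states used in Section 5.

## 2 Admissible priors and modular covariance

**Notation 2.1.** The adjoint of a matrix is denoted by $\dagger$, and $\mathrm{Ad}_U(A):=UAU^\dagger$. The dual of $F$ is defined by $\operatorname{tr}(F^*(A)B)=\operatorname{tr}(AF(B))$. We write $\omega=\operatorname{tr}(\rho\,\cdot\,)$ and $\sigma:=F^*(\rho)$. The Choi matrix of a linear map $L$ is $\mathrm{Choi}(L):=\sum_{i,j}E_{ij}\otimes L(E_{ij})$. A completely positive map is ***entanglement breaking*** iff its Choi matrix is separable.

Let $\gamma_1,\gamma_2,\gamma_3$ be the Pauli matrices and $\gamma_0:=1$. For $p\in\{0,1,2,3\}^N$, set $\gamma_p:=\bigotimes_j\gamma_{p_j}$. The ***weight*** $|p|$ is the number of non-zero entries of $p$. The matrix $\gamma_a$ acting on the $j$-th qubit is written $\gamma_a^{(j)}$. For a unit vector $\psi$, set $P_\psi:=\psi\psi^\dagger$. Finally,
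$$\Pi:=\frac14\Big(3+\sum_{a=1}^3\gamma_a\otimes\gamma_a\Big)$$
is the projection onto the symmetric subspace of $\mathbb C^2\otimes\mathbb C^2$. It has rank $3$, and its partial traces equal $\frac32\cdot1$.

In this notation, the Bayes condition (1.2) reads
$$\sigma G(A)=F^*(\rho A)\qquad\forall\,A\in M_m.\tag{2.2}$$
The next two lemmas are known (cf. [1, 6] and [11, Section 5]). Their proofs are short, so we include them.

**Lemma 2.3.** *Let $L:M_m\rightsquigarrow M_d$ be linear, and let $r\in M_m$ and $s\in M_d$ be positive definite. The following are equivalent.*

i. *$L(rA)s=sL(Ar)$ for all $A$.*

ii. *$L([\log r,A])=[\log s,L(A)]$ for all $A$.*

iii. *$L(r^tAr^{-t})=s^tL(A)s^{-t}$ for all $A$ and all $t\in\mathbb R$.*

*Proof.* Condition i says that $L$ intertwines $A\mapsto rAr^{-1}$ and $B\mapsto sBs^{-1}$. These operators are positive definite for the Hilbert–Schmidt inner product, with logarithms $[\log r,\cdot\,]$ and $[\log s,\cdot\,]$. An intertwiner of two self-adjoint operators intertwines all functions of them. ∎

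**Lemma 2.4.** *If $\omega$ is admissible for $F$, then*
$$F^*(\rho A)\,\sigma=\sigma\,F^*(A\rho)\qquad\forall\,A\in M_m.\tag{2.5}$$
*If $\omega$ is faithful, the converse holds.*

*Proof.* A Bayesian inverse preserves adjoints, so (2.2) gives $G(A)\sigma=F^*(A\rho)$. Hence both sides of (2.5) equal $\sigma G(A)\sigma$.

Conversely, let $\rho$ be invertible. Then $\sigma$ has the same support $P$ as $F^*(1)$, and $F^*$ takes values in $PM_dP$. With inverses taken in this corner, the map
$$G(A):=\sigma^{-1/2}F^*\big(\rho^{1/2}A\rho^{1/2}\big)\sigma^{-1/2}+\omega(A)(1-P)$$
is CPU. It satisfies (2.2) by (2.5) and Lemma 2.3.iii with $t=\frac12$. ∎

## 3 Examples from families of isometries

### A rigid qubit channel

We first need a channel whose tensor powers have no non-trivial covariance of the kind in Lemma 2.3.

**Definition 3.1.** Set $c_0:=1$ and $c_a:=a/10$ for $a=1,2,3$. Let $R:M_2\rightsquigarrow M_2$ be the unital linear map with
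$$R(\gamma_1)=c_1\gamma_1,\qquad R(\gamma_2)=c_2\gamma_2,\qquad R(\gamma_3)=c_3\gamma_3+\tfrac15\cdot1.$$
Write $R_N:=R^{\otimes N}$.

The dual satisfies $R^*(1)=\frac65\operatorname{diag}(1,\frac23)$, and
$$\mathrm{Choi}(R^*)=\frac1{10}\,1\otimes1+\frac1{10}\,1\otimes(1+\gamma_3)+\sum_{a=1}^3\frac{c_a}2\big(1\otimes1+\gamma_a^T\otimes\gamma_a\big).$$
This matrix is separable and positive definite. Thus $R$ is CPU and entanglement breaking, and $R_N^*$ sends non-zero positive matrices to positive definite ones. Moreover, $R_N(\gamma_p)$ equals $\big(\prod_jc_{p_j}\big)\gamma_p$ plus terms of lower weight. In particular, $R_N$ is bijective.

**Lemma 3.2.** *Let $r,s\in M_2^{\otimes N}$, where $r\ge0$ is non-zero and $s$ is positive definite. If $R_N^*(rA)\,s=s\,R_N^*(Ar)$ for all $A$, then $r$ and $s$ are scalars.*

*Proof.* Since $R_N^*$ is injective, $rA=0$ implies $Ar=0$. Taking $A=vw^\dagger$ with $rv=0$ and $rw\ne0$ gives $v=0$. Hence $r$ is invertible. Expand
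$$\alpha:=\log r=\sum_p\alpha_p\gamma_p,\qquad\beta:=\log s=\sum_p\beta_p\gamma_p.$$
Dualizing Lemma 2.3.ii gives $[\alpha,R_N(B)]=R_N([\beta,B])$ for all $B$.

Suppose that $\alpha$ or $\beta$ is not scalar. Choose $p$ of largest weight with $(\alpha_p,\beta_p)\ne(0,0)$, and choose $j$ with $p_j\ne0$. Write $\{1,2,3\}=\{p_j,b,b'\}$. Let $p'$ be $p$ with its $j$-th entry replaced by $b'$, and take $B=\gamma_b^{(j)}$.

Commutation with $B$ sends each Pauli string to zero or to a multiple of a string of the same weight. Only $\gamma_p$ is sent to a non-zero multiple of $\gamma_{p'}$. By maximality of $|p|$, the lower-weight terms produced by $R_N$ do not contribute to $\gamma_{p'}$. Comparing coefficients of $\gamma_{p'}$ therefore gives
$$c_b\,\alpha_p=\kappa\,c_{b'}\,\beta_p,\qquad\text{where }\kappa:=\prod_{i\ne j}c_{p_i}>0.$$
Exchanging $b$ and $b'$ gives $c_{b'}\alpha_p=\kappa c_b\beta_p$. Since $c_b^2\ne c_{b'}^2$, we get $\alpha_p=\beta_p=0$, a contradiction. ∎

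### Bayesian inversion and projections

**Definition 3.3.** Let $K\ge0$, let $X$ be a non-empty finite set, and let $U_x:(\mathbb C^2)^{\otimes K}\to\mathbb C^d$ be an isometry for each $x\in X$. The associated ***labelled channel*** is the CPU map
$$F:M_d\rightsquigarrow M_{|X|}\otimes M_2^{\otimes K},\qquad F(B):=\sum_{x\in X}E_{xx}\otimes R_K(U_x^\dagger BU_x).$$
Its ***output matrices*** are $t_x:=U_x\operatorname{diag}(1,\frac23)^{\otimes K}U_x^\dagger$.

The dual is $F^*(A)=\sum_xU_xR_K^*(A_{xx})U_x^\dagger$, where $A_{xx}$ is the $x$-th diagonal block of $A$. This map is entanglement breaking. After reordering tensor factors, a tensor product of labelled channels is again a labelled channel. Its output matrices are the tensor products of the output matrices of the factors.

**Proposition 3.4.** *A labelled channel has an admissible prior if and only if $\sum_xw_xt_x$ is a non-zero projection for some numbers $w_x\ge0$. In that case, the prior with density proportional to $\sum_xw_xE_{xx}\otimes1$ is admissible.*

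*Proof.* ($\Rightarrow$) Let $\rho$ be the density of any admissible prior, and set $r_x:=\rho_{xx}$. Fix $x$ with $r_x\ne0$. Inserting $E_{xx}\otimes A$ into (2.5) gives
$$U_xR_K^*(r_xA)U_x^\dagger\,\sigma=\sigma\,U_xR_K^*(Ar_x)U_x^\dagger\qquad\forall\,A\in M_2^{\otimes K}.$$
For $A=1$, this says that $\sigma$ commutes with $U_xR_K^*(r_x)U_x^\dagger$. The latter matrix has support $U_xU_x^\dagger$ and is dominated by $\sigma$. Hence $\sigma U_x=U_xs_x$ for a positive definite matrix $s_x$.

Compressing the displayed identity by $U_x$ and applying Lemma 3.2 gives $r_x=p_x1$ and $s_x=\lambda_x1$, with $p_x,\lambda_x>0$. Thus
$$\sigma=(6/5)^K\sum_{x:\,r_x\ne0}p_xt_x,$$
and each $t_x$ in this sum is supported in the $\lambda_x$-eigenspace of $\sigma$. Let $Q$ be the spectral projection of $\sigma$ for a positive eigenvalue $\lambda$. Then
$$\lambda Q=Q\sigma=(6/5)^K\sum_{x:\,r_x\ne0,\ \lambda_x=\lambda}p_xt_x,$$
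so $Q$ has the required form.

($\Leftarrow$) Let $Q=\sum_xw_xt_x$ be a non-zero projection, and set $\rho_0:=\sum_xw_xE_{xx}\otimes1$. Then $F^*(\rho_0)=(6/5)^KQ$, and $QU_x=U_x$ whenever $w_x>0$. Let $\omega$ be the state obtained by normalizing $\rho_0$. The map
$$G(A):=(5/6)^K\sum_xw_xU_xR_K^*(A_{xx})U_x^\dagger+\omega(A)(1-Q)$$
is CPU and satisfies $F^*(\rho_0)G(A)=F^*(\rho_0A)$. This is (2.2). ∎

The following example contains the mechanism behind the general construction.

**Example 3.5.** Let $X$ consist of six unit eigenvectors of the Pauli matrices, one for each eigenline. The average of $P_\psi\otimes P_\psi$ over $X$ is $\Pi/3$.

Let $F_1:M_3\rightsquigarrow M_{12}$ be the labelled channel with $K=1$ and isometries $U_\psi e_1=\psi\oplus0$, $U_\psi e_2=0\oplus1$. Its output matrices are $P_\psi\oplus\frac23$. If $\sum_\psi w_\psi(P_\psi\oplus\frac23)$ were a non-zero projection, its last entry would force $\sum_\psi w_\psi=\frac32$. Its first block would then be a projection of trace $\frac32$. Hence $F_1$ has no admissible prior.

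Let $F_2:M_2\rightsquigarrow M_6$ be the labelled channel with $K=0$ and $U_\psi=\psi$. This is an ensemble of pure states. Since
$$\frac12\sum_{\psi\in X}\big(P_\psi\oplus\tfrac23\big)\otimes P_\psi=\Pi\oplus1_2$$
is a projection, $F_1\otimes F_2$ has an admissible prior.

## 4 A matching theorem for separable projections

In Example 3.5, the qubit $\psi$ is accompanied by a second qubit in the same state. We now show that this is forced, even when arbitrarily many systems are correlated in an arbitrary way.

**Notation 4.1.** For unit vectors $\psi,\phi\in\mathbb C^2$, define an isometry $U(\psi,\phi):\mathbb C^2\to(\mathbb C^2\oplus\mathbb C)\otimes\mathbb C^2$ by
$$e_1\mapsto(\psi\oplus0)\otimes\phi,\qquad e_2\mapsto(0\oplus1)\otimes\phi.$$
The corresponding output matrix is $t(\psi,\phi):=(P_\psi\oplus\frac23)\otimes P_\phi\in M_6$. Random variables are defined on finite probability spaces in which every outcome has positive probability. Expectation is denoted by $\mathbb E$.

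**Theorem 4.2** (Matching theorem). *Let $\psi_1,\phi_1,\dots,\psi_N,\phi_N$ be random unit vectors in $\mathbb C^2$. Then $\mathbb E\bigotimes_jt(\psi_j,\phi_j)$ is a multiple of a projection if and only if both of the following hold.*

i. *There are a non-random permutation $\pi$ and non-random unitaries $u_j\in M_2$ such that $P_{\phi_{\pi(j)}}=u_jP_{\psi_j}u_j^\dagger$ for all $j$ and all outcomes.*

ii. *$\mathbb E\bigotimes_j(P_{\psi_j}\otimes P_{\psi_j})=(\Pi/3)^{\otimes N}$.*

Step 2 below uses the passage from commuting projections to commuting algebras that is familiar from [2]. Step 4 is a unitary case of the description of maps preserving product vectors [17]. We prove both directly.

*Proof.* ($\Leftarrow$) By i, a fixed unitary conjugation turns the expectation into $\mathbb E\bigotimes_jt(\psi_j,\psi_j)$. The linear map $Y\mapsto Y\oplus\frac23\operatorname{tr}_1Y$ sends $P_\psi\otimes P_\psi$ to $t(\psi,\psi)$ and sends $\Pi$ to $\Pi\oplus1_2$. Applying its $N$-th tensor power to ii gives $3^{-N}(\Pi\oplus1_2)^{\otimes N}$.

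($\Rightarrow$) Choose $c>0$ so that $T:=c\,\mathbb E\bigotimes_jt(\psi_j,\phi_j)$ is a projection. Put $\Psi:=\bigotimes_j\psi_j$ and $\Phi:=\bigotimes_j\phi_j$. Expanding the direct sums decomposes $T$ into blocks
$$T_J=c\,(2/3)^{N-|J|}\;\mathbb E\Big[\Big(\bigotimes_{j\in J}P_{\psi_j}\Big)\otimes P_\Phi\Big],\qquad J\subseteq\{1,\dots,N\}.\tag{4.3}$$
Each $T_J$ is the projection onto the span of the values of $(\bigotimes_{j\in J}\psi_j)\otimes\Phi$. Let $\mathcal K\subseteq(\mathbb C^2)^{\otimes N}$ be the range of $T_\emptyset$, and let $k:=\dim\mathcal K>0$. By (4.3), $\operatorname{tr}T_J=(3/2)^{|J|}k$.

*Step 1: each $j$ determines a representation of $M_2$ on $\mathcal K$.* The projection $T_j:=T_{\{j\}}$ acts on $\mathbb C^2\otimes\mathcal K$. Its partial trace over $\mathbb C^2$ is $\frac32 1_{\mathcal K}$. Hence
$$T_j=\frac14(3+Y_j),\qquad Y_j=\sum_{a=1}^3\gamma_a\otimes S^j_a,\tag{4.4}$$
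for self-adjoint operators $S_a^j$ on $\mathcal K$. The equation $T_j^2=T_j$ says $Y_j^2+2Y_j=3$. Comparing Pauli coefficients gives
$$\sum_{a=1}^3(S_a^j)^2=3,\qquad[S_1^j,S_2^j]=2iS_3^j,\qquad[S_2^j,S_3^j]=2iS_1^j,\qquad[S_3^j,S_1^j]=2iS_2^j.$$
Thus the operators $S_a^j/2$ are spin operators with Casimir $\frac34$. Every irreducible summand has spin $\frac12$. Therefore $\gamma_a\mapsto S_a^j$ extends to a unital $*$-representation of $M_2$ on $\mathcal K$.

*Step 2: these representations commute.* Let $j\ne l$, and extend $T_j$ and $T_l$ by the identity to $\mathbb C^2\otimes\mathbb C^2\otimes\mathcal K$. Both dominate $T_{jl}:=T_{\{j,l\}}$, by the description of their ranges. Taking partial traces gives
$$\operatorname{tr}(T_jT_l)=\tfrac94k=\operatorname{tr}T_{jl}.$$
It follows that $\operatorname{tr}\big((T_j-T_{jl})(T_l-T_{jl})\big)=0$, so these two projections are orthogonal. Hence $T_jT_l=T_{jl}=T_lT_j$. By (4.4), $[S_a^j,S_b^l]=0$ for all $a,b$.

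*Step 3: $\Phi$ is a fixed unitary image of $\Psi$.* Steps 1 and 2 give a unital representation of $M_2^{\otimes N}$ on $\mathcal K$. Since $0<k\le2^N$, we must have $\mathcal K=(\mathbb C^2)^{\otimes N}$. There is then a unitary $W$ with $S_a^j=W\gamma_a^{(j)}W^\dagger$ for all $j,a$. Taking the trace of $T_\emptyset$ gives $c=3^N$.

For every outcome, $T_j$ fixes $\psi_j\otimes\Phi$. By (4.4), the vector $\psi_j\otimes W^\dagger\Phi$ is therefore invariant under exchanging its first qubit with the $j$-th qubit of $W^\dagger\Phi$. So the $j$-th marginal of $W^\dagger P_\Phi W$ is $P_{\psi_j}$. As this holds for every $j$,
$$P_\Phi=WP_\Psi W^\dagger.\tag{4.5}$$

Let $\Pi_N$ denote $\Pi^{\otimes N}$ acting on two copies of $(\mathbb C^2)^{\otimes N}$, with corresponding qubits paired. By (4.5), both $3^N\mathbb E(P_\Psi\otimes P_\Psi)$ and $3^N\mathbb E(P_\Phi\otimes P_\Phi)$ are unitarily conjugate to $T_{\{1,\dots,N\}}$. They are thus projections of rank $3^N$. Since $\Psi$ and $\Phi$ are product vectors, both ranges lie in the range of $\Pi_N$, which also has dimension $3^N$. Hence both projections equal $\Pi_N$. This proves ii. Together with (4.5), it also shows that $W\otimes W$ commutes with $\Pi_N$.

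*Step 4: $W$ permutes the qubits.* The map $A\mapsto\operatorname{tr}_2\big(\Pi_N(1\otimes A)\big)$ commutes with $\mathrm{Ad}_W$. It multiplies $\gamma_p$ by $(3/2)^N3^{-|p|}$. Thus $\mathrm{Ad}_W$ preserves the span of the strings of weight one. So $S_a^j=\sum_lh_l$, where $h_l$ is traceless and acts on the $l$-th qubit.

The weight-two part of $(S_a^j)^2=1$ is $2\sum_{l<l'}h_lh_{l'}=0$. Hence exactly one $h_l$ is non-zero. The operators $S_1^j,S_2^j,S_3^j$ anticommute, so they act on the same qubit $\pi(j)$, and they generate its algebra. By Step 2, $\pi$ is injective. Thus $\mathrm{Ad}_W$ maps the $j$-th copy of $M_2$ onto the $\pi(j)$-th copy by some $\mathrm{Ad}_{u_j}$. Taking marginals in (4.5) proves i. ∎

## 5 Bayesian inversion and periodic tilings

### Sending messages along a matching

Theorem 4.2 says that an admissible prior connects the copies of a channel into a network. By restricting the available vectors, we can make each connection carry a classical message.

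**Definition 5.1.** A ***design*** is a finite set of unit vectors in $\mathbb C^2$ that carries a probability distribution with $\mathbb E(P_\psi\otimes P_\psi)=\Pi/3$. We fix one such distribution on each design. These are the weighted projective $2$-designs of [12], with zero weights allowed.

**Lemma 5.2.** *There are an integer $\ell$ and an algorithm which, given $L\ge1$, produces $L$ disjoint designs in $\mathbb Q(i)^2$, each with $\ell$ elements, whose union $\Lambda$ has the following properties. No two elements of $\Lambda$ are proportional, and different two-element subsets $\{\chi,\chi'\}$ of $\Lambda$ have different overlaps $|\langle\chi,\chi'\rangle|^2$.*

The proof is in Appendix A.

**Corollary 5.3.** *In Theorem 4.2, suppose that all the vectors take values in $\Lambda$ and that conditions i and ii hold. Then $\phi_{\pi(j)}=\psi_j$ for all $j$ and all outcomes. If $j\ne l$, then $\psi_j\ne\psi_l$ for some outcome.*

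*Proof.* Since $\mathbb E(P_{\psi_j}\otimes P_{\psi_j})$ has rank $3$, the set $Z$ of values of $\psi_j$ has at least three elements. For $\chi\in Z$, let $f(\chi)$ be the unique element of $\Lambda$ proportional to $u_j\chi$. Then $\phi_{\pi(j)}=f(\psi_j)$.

The map $f$ is injective and preserves overlaps, so it maps each two-element subset of $Z$ onto itself. Every point of $Z$ is the intersection of two such subsets. Hence $f$ is the identity.

For $j\ne l$, condition ii gives $\mathbb E(P_{\psi_j}\otimes P_{\psi_l})=\frac14 1_4$. This matrix is not supported in the symmetric subspace, so $\psi_j$ and $\psi_l$ cannot always agree. ∎

### The main theorem

**Definition 5.4.** A ***tile set*** is a non-empty finite set $\mathcal T$ of quadruples $\theta=(\theta_{\mathsf w},\theta_{\mathsf s},\theta_{\mathsf e},\theta_{\mathsf n})$ of colors. A ***tiling of size $n$*** consists of commuting permutations $g,h$ of $\{1,\dots,n\}$ and tiles $\theta(v)\in\mathcal T$ such that
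$$\theta_{\mathsf w}(v)=\theta_{\mathsf e}(gv)\quad\text{and}\quad\theta_{\mathsf s}(v)=\theta_{\mathsf n}(hv)\qquad\forall\,v\in\{1,\dots,n\}.$$

Here $gv$ and $hv$ are the western and southern neighbors of $v$. Each orbit of $\langle g,h\rangle$ is a quotient of $\mathbb Z^2$ by a subgroup of finite index. Thus a tiling of some finite size exists if and only if $\mathcal T$ has a doubly periodic tiling of the plane.

The matching theorem will supply two permutations, and messages can check the colors. It remains to force the permutations to commute. For this, each site draws a random key, as in symmetry breaking for anonymous networks [8]. The key is forwarded along both routes around a square, and the receiving site requires the two keys it receives to agree.

**Construction 5.5.** Let $\mathcal T$ be a tile set. Use Lemma 5.2 to choose the following disjoint designs: a design $D_0$ of keys, and designs $D_1(c,k,k')$ and $D_2(c,k,k')$ for every color $c$ and all $k,k'\in D_0$.

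A label $x\in X$ consists of a tile $\theta\in\mathcal T$, four keys $k,k_{\mathsf w},k_{\mathsf s},k_{\mathsf{sw}}\in D_0$, and vectors
$$\begin{aligned}
\psi_0&=k,&\phi_0&=k,\\
\psi_1&\in D_1(\theta_{\mathsf w},k_{\mathsf w},k_{\mathsf{sw}}),\qquad&\phi_1&\in D_1(\theta_{\mathsf e},k,k_{\mathsf s}),\\
\psi_2&\in D_2(\theta_{\mathsf s},k_{\mathsf s},k_{\mathsf{sw}}),&\phi_2&\in D_2(\theta_{\mathsf n},k,k_{\mathsf w}).
\end{aligned}$$
Let $F_{\mathcal T}:M_{216}\rightsquigarrow M_{8|X|}$ be the labelled channel with $K=3$ and
$$U_x:=U(\psi_0,\phi_0)\otimes U(\psi_1,\phi_1)\otimes U(\psi_2,\phi_2).$$
It is entanglement breaking. Its Choi matrix has entries in $\mathbb Q(i)$ and is computable from $\mathcal T$.

**Theorem 5.6** (Admissible priors and tilings). *For every tile set $\mathcal T$ and every $n\ge1$, the map $F_{\mathcal T}^{\otimes n}$ has an admissible prior if and only if $\mathcal T$ has a tiling of size $n$. In that case, the prior can be chosen diagonal in the standard product basis.*

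*Proof.* By Proposition 3.4, an admissible prior exists if and only if there are random labels $x(1),\dots,x(n)\in X$ for which
$$\mathbb E\bigotimes_{v=1}^n\bigotimes_{i=0}^2t\big(\psi_i(v),\phi_i(v)\big)$$
is a multiple of a projection. The same proposition then provides a diagonal prior. We apply Theorem 4.2 with $N=3n$ and indices $j=(v,i)$.

($\Rightarrow$) Suppose that such labels exist. By Corollary 5.3, a fixed bijection matches each $\psi_i(v)$ with some $\phi_{i'}(v')$ that equals it for every outcome. The designs are disjoint, so $i'=i$. Hence there are non-random permutations $g,h$ with
$$\psi_1(v)=\phi_1(gv)\quad\text{and}\quad\psi_2(v)=\phi_2(hv).$$
Equal vectors belong to the same design. Therefore, for all $v$ and all outcomes,
$$\begin{aligned}
\theta_{\mathsf w}(v)&=\theta_{\mathsf e}(gv),\qquad&k_{\mathsf w}(v)&=k(gv),\qquad&k_{\mathsf{sw}}(v)&=k_{\mathsf s}(gv),\\
\theta_{\mathsf s}(v)&=\theta_{\mathsf n}(hv),&k_{\mathsf s}(v)&=k(hv),&k_{\mathsf{sw}}(v)&=k_{\mathsf w}(hv).
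\end{aligned}$$
The last two columns give $k(hgv)=k_{\mathsf{sw}}(v)=k(ghv)$. Thus $\psi_0(hgv)=\psi_0(ghv)$ for every outcome. The second assertion of Corollary 5.3 forces $hgv=ghv$. So $g$ and $h$ commute, and the tiles of any one outcome form a tiling of size $n$.

($\Leftarrow$) Let $(g,h,\theta)$ be a tiling of size $n$. Draw the keys $k(v)$ independently from $D_0$, and set
$$k_{\mathsf w}(v):=k(gv),\qquad k_{\mathsf s}(v):=k(hv),\qquad k_{\mathsf{sw}}(v):=k(ghv).$$
Conditionally on the keys, draw all the vectors $\psi_1(v)$ and $\psi_2(v)$ independently from the designs prescribed in Construction 5.5. Set
$$\phi_0(v):=\psi_0(v):=k(v),\qquad\phi_1(gv):=\psi_1(v),\qquad\phi_2(hv):=\psi_2(v).$$
Because the colors match and $gh=hg$, these data form a label at every site.

Condition i of Theorem 4.2 holds by construction. For condition ii, first average over the vectors $\psi_1(v),\psi_2(v)$ with the keys fixed. This produces $(\Pi/3)^{\otimes2n}$ on the corresponding factors, whatever the keys are. Averaging over the keys produces $(\Pi/3)^{\otimes n}$ on the remaining factors. ∎

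### Superactivation and undecidability

**Corollary 5.7.** *A set $S$ of positive integers equals $\mathcal S(F)$ for some CPU map $F$ of matrix algebras if and only if $S$ is closed under addition. The map can be chosen entanglement breaking, with domain $M_{216}$.*

*Proof.* Necessity was noted after Definition 1.1. If $S$ is empty, apply Theorem 5.6 to a single tile with $\theta_{\mathsf w}\ne\theta_{\mathsf e}$.

Otherwise, $S$ has finitely many generators $n_1,\dots,n_r$: take its least element in each residue class modulo $\min S$ that it meets. For each $j$ and each $z\in\mathbb Z/n_j\mathbb Z$, take a tile with
$$\theta_{\mathsf w}=(j,z-1),\qquad\theta_{\mathsf e}=(j,z),\qquad\theta_{\mathsf s}=\theta_{\mathsf n}=\ast.$$
In any tiling, each cycle of $g$ has length divisible by some $n_j$. Hence the size lies in $S$. Conversely, every sum of generators is realized by cycles of those lengths, with $h$ the identity. Theorem 5.6 gives $\mathcal S(F_{\mathcal T})=S$. ∎

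The next corollary uses the theorem of Gurevich and Koryakov [7]: *no algorithm decides whether a given finite tile set has a doubly periodic tiling of the plane.*

**Corollary 5.8.** *Consider entanglement-breaking CPU maps $F:M_{216}\rightsquigarrow M_m$, with $m$ arbitrary, whose Choi matrices have entries in $\mathbb Q(i)$.*

i. *No algorithm decides whether some tensor power of $F$ has an admissible prior.*

ii. *No computable function $f$ satisfies $\min\mathcal S(F)\le f(m)$ for all such $F$ with $\mathcal S(F)\ne\emptyset$.*

*Proof.* The map $F_{\mathcal T}$ is computable from $\mathcal T$, and $\mathcal S(F_{\mathcal T})\ne\emptyset$ exactly when $\mathcal T$ has a doubly periodic tiling. This proves i. A function $f$ as in ii would decide the same tiling problem, by a search through all sizes up to $f(8|X|)$. ∎

**Remark 5.9.** The necessity arguments use only (2.5), which holds whenever some linear, $*$-preserving map $G$ satisfies (1.2). Thus Theorem 5.6 and its corollaries are unchanged if complete positivity of the Bayesian inverse is weakened to positivity, or even to preservation of adjoints. The input dimension $m$ grows with the tile set, and we make no claim of undecidability with both dimensions fixed.

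## 6 Faithful priors for tensor products

We now show that faithful priors cannot produce activation. Call $F$ ***non-degenerate*** iff $F^*(1)$ is invertible. Restricting $F$ to the corner determined by the support of $F^*(1)$ makes it non-degenerate. This operation commutes with tensor products, and by Lemma 2.4 it does not change the faithful admissible priors.

The proof first removes the part of a channel that transmits information perfectly.

**Definition 6.1.** The ***noiseless algebra*** of $F:M_d\rightsquigarrow M_m$ is
$$\mathcal N(F):=\big\{(a,b)\in M_m\oplus M_d\;:\;F^*(aA)=bF^*(A)\text{ and }F^*(Aa)=F^*(A)b\ \ \forall\,A\big\}.$$

This is a unital $*$-subalgebra of $M_m\oplus M_d$. Suppose that $F$ is non-degenerate and that $(p,q)\in\mathcal N(F)$ is a non-zero projection. Then $F^*(p)=qF^*(1)=F^*(1)q$, so both $p$ and $q$ are non-zero. Moreover, $F^*$ restricts to a map $pM_mp\rightsquigarrow qM_dq$. This restriction is the dual of a non-degenerate CPU map, which we denote by $F_p$.

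**Lemma 6.2.** *In this situation, if $F$ has a faithful admissible prior, then so does $F_p$.*

*Proof.* Let $\rho$ be the density of such a prior, and set $H:=(\log\rho,\log\sigma)$. By Lemmas 2.3 and 2.4, $F^*$ intertwines the commutators with the two components of $H$. The Leibniz rule then gives $[H,\mathcal N(F)]\subseteq\mathcal N(F)$.

Derivations of a finite-dimensional $C^*$-algebra are inner. Hence there is a self-adjoint $H_0\in\mathcal N(F)$ such that $H-H_0$ commutes with $\mathcal N(F)$. In particular, $H_0$ commutes with $H$. Set
$$(\rho',\sigma'):=e^{H-H_0}=e^{-H_0}(\rho,\sigma).$$
Since $e^{-H_0}\in\mathcal N(F)$, we have $F^*(\rho')=\sigma'$. Since $H_0\in\mathcal N(F)$, the map $F^*$ also intertwines the commutators with the components of $H-H_0$. By Lemma 2.3, the pair $(\rho',\sigma')$ satisfies (2.5).

This pair commutes with $(p,q)$. Therefore $F_p^*(p\rho')=q\sigma'$, and $(p\rho',q\sigma')$ satisfies (2.5) for $F_p$. Normalize $p\rho'$ and apply Lemma 2.4. ∎

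**Theorem 6.3** (No activation by faithful priors). *Let $F_i:M_{d_i}\rightsquigarrow M_{m_i}$ be CPU maps for $i=1,2$. Then $F_1\otimes F_2$ has a faithful admissible prior if and only if both $F_1$ and $F_2$ do.*

*Proof.* ($\Leftarrow$) Take the tensor products of the priors and of the Bayesian inverses.

($\Rightarrow$) By symmetry, it suffices to treat $F_1$. We may assume that both maps are non-degenerate.

If $\mathcal N(F_2)\ne\mathbb C(1,1)$, it contains a non-trivial projection $(p,q)$, and then $p\ne0,1$. The projection $(1\otimes p,1\otimes q)$ lies in $\mathcal N(F_1\otimes F_2)$. By Lemma 6.2, $F_1\otimes(F_2)_p$ has a faithful admissible prior. By induction on $m_2$, we may therefore assume that $\mathcal N(F_2)=\mathbb C(1,1)$.

Let $\rho$ be the density of a faithful admissible prior for $F:=F_1\otimes F_2$. We will show that its first marginal is admissible for $F_1$. Set $\alpha:=\log\rho$, $\beta:=\log\sigma$, and $\tau:=F_2^*(1)$. By Lemmas 2.3 and 2.4,
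$$F^*([\alpha,A])=[\beta,F^*(A)]\qquad\forall\,A.\tag{6.4}$$

*Step 1: $\sigma$ commutes with $1\otimes\tau$.* Insert $A=A_1\otimes1$ into (6.4) and trace out the first output. The left side vanishes, because $F_1^*$ preserves the trace and $\operatorname{tr}_1[\alpha,A_1\otimes1]=0$. Since $A_1$ is arbitrary, the vanishing of the right side says that $(F_1\otimes\mathrm{id})(\beta)$ commutes with $1\otimes\tau$.

Hence $F(u_t\beta u_t^\dagger)=F(\beta)$ for the unitaries $u_t:=1\otimes\tau^{it}$, $t\in\mathbb R$. Evaluating the prior on this identity gives
$$\operatorname{tr}\big(\sigma\log(u_t\sigma u_t^\dagger)\big)=\operatorname{tr}(\sigma\log\sigma).$$
The relative entropy of two states vanishes only if they are equal. Thus $u_t\sigma u_t^\dagger=\sigma$ for all $t$, which proves the claim.

*Step 2: the covariance splits.* For a linear map $L$, left or right multiplication of $\mathrm{Choi}(L)$ by $a^T\otimes1$ gives the Choi matrix of $L(a\,\cdot\,)$ or $L(\,\cdot\,a)$, respectively. Set $C_i:=\mathrm{Choi}(F_i^*)$, which lies in $\mathcal M_i:=M_{m_i}\otimes M_{d_i}$. Regard
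$$\eta:=1\otimes\beta-\alpha^T\otimes1$$
as a self-adjoint element of $\mathcal M_1\otimes\mathcal M_2$ by reordering factors. Then (6.4) says $[\eta,C_1\otimes C_2]=0$.

By Step 1, $\eta\in\mathcal M_1\otimes\mathcal D$, where
$$\mathcal D:=\big\{1\otimes b-a^T\otimes1\;:\;a\in M_{m_2},\ b\in M_{d_2},\ [b,\tau]=0\big\}.$$
The space $\mathcal D$ is closed under adjoints. The two partial traces of $C_2$ are $1$ and $\tau$, so
$$\operatorname{tr}\big(y[z,C_2]\big)=\operatorname{tr}\big([y,z]C_2\big)=0\qquad\forall\,y,z\in\mathcal D.\tag{6.5}$$

Set $Y:=[\eta,C_1\otimes1]\in\mathcal M_1\otimes\mathcal D$. The Leibniz rule gives
$$Y(1\otimes C_2)=-(C_1\otimes1)[\eta,1\otimes C_2].$$
Multiply on the left by $Y^\dagger$ and take the trace. The right side vanishes by (6.5). Since $C_2\ge0$, it follows that $Y(1\otimes C_2)=0$. Since $Y^\dagger=-Y$, also $(1\otimes C_2)Y=0$.

Expand $Y=\sum_ke_k\otimes y_k$, where $\{e_k\}$ is a basis of $\mathcal M_1$ and $y_k=1\otimes b_k-a_k^T\otimes1$. Then $y_kC_2=C_2y_k=0$. This says precisely that $(a_k,b_k)\in\mathcal N(F_2)=\mathbb C(1,1)$. Hence every $y_k$ vanishes, and $Y=0$.

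*Step 3: taking the marginal.* By Step 2, $e^\eta=(\rho^T)^{-1}\otimes\sigma$ commutes with $C_1\otimes1$. Suppressing the identity factors on $\rho^T$ and $\sigma$, this reads
$$\rho^T(C_1\otimes1)\,\sigma=\sigma\,(C_1\otimes1)\rho^T.$$
Let $\rho_1$ and $\sigma_1=F_1^*(\rho_1)$ be the first marginals of $\rho$ and $\sigma$. Tracing out $\mathcal M_2$ gives
$$(\rho_1^T\otimes1)\,C_1\,(1\otimes\sigma_1)=(1\otimes\sigma_1)\,C_1\,(\rho_1^T\otimes1).$$
This is (2.5) for $F_1$ and $\rho_1$. Since $\rho_1$ is invertible, Lemma 2.4 completes the proof. ∎

**Corollary 6.6.** *If some tensor power of $F$ has a faithful admissible prior, then every tensor power does. For maps with Choi matrices over $\mathbb Q(i)$, it is decidable whether this is the case.*

*Proof.* By Theorem 6.3, the property holds if and only if (2.5) has a positive definite solution $\rho$ of trace one, with $\sigma=F^*(\rho)$. This is a finite system of real polynomial equations and inequalities with rational coefficients. Its solvability is decidable by Tarski's theorem [14]. ∎

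## A Designs in general position

*Proof of Lemma 5.2.* Let $\mathcal V:=\{P_\psi\otimes P_\psi:\psi\in S^3\}$, where $S^3$ is the unit sphere of $\mathbb C^2$. By Schur's lemma, the uniform average of $P_\psi\otimes P_\psi$ is $\Pi/3$. This point lies in the relative interior of the convex hull of $\mathcal V$. Otherwise, a supporting affine function would give a continuous, non-negative, non-zero function on $S^3$ with mean zero.

Choose a simplex of full dimension in this convex hull with $\Pi/3$ in its relative interior. Write its vertices as convex combinations of finitely many matrices $P_{\chi_1}^{\otimes2},\dots,P_{\chi_\ell}^{\otimes2}$. Since $\Pi$ has rank $3$, we have $\ell\ge3$. A small perturbation of the $\chi_j$ moves the vertices slightly within the affine hull of $\mathcal V$, so the simplex still contains $\Pi/3$. Hence there is a non-empty open subset of $(S^3)^{\ell L}$ in which each of the $L$ blocks of $\ell$ vectors is a design.

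Equality of the overlaps belonging to two different unordered pairs of indices is the vanishing of a non-zero real-analytic function on the connected manifold $(S^3)^{\ell L}$. It therefore defines a closed, nowhere dense set. Removing these finitely many sets leaves a non-empty open set. On it, no two vectors are proportional, since they would have equal overlaps with a third.

Rational points are dense in $S^3$, so this open set contains a tuple of vectors in $\mathbb Q(i)^2$. For a rational tuple, the overlaps can be compared exactly, and the design condition is a rational linear feasibility problem. An exhaustive search therefore terminates with the required designs. ∎
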